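\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Global Under-Exploration in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear bandits in which each arm has its own unknown noise distribution, and the agent is told a bound $V$ on the total variance of the best arms. Without linear structure, this lets the agent explore every arm at the rate of the best one. We determine how much of this gain survives when the arms share a parameter. For $T$ obliviously chosen action sets of $K$ arms, taken from $M\ge d$ arms in dimension $d\gtrsim\log T$, the minimax regret is
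$\sqrt{d\min\{T,\,V+\min\{M,\sqrt{dKT}\}\}}$
up to logarithmic factors. So a noiseless best arm lowers the regret from $\sqrt T$ to $T^{1/4}$, and no further, when the other arms have arbitrary bounded noise. We also show that this gain cannot be obtained efficiently. If local pseudorandom generators with polynomial stretch exist, no polynomial-time algorithm has regret $d^{1/2-\beta}\sqrt T$ for any $\beta>0$, even with two arms per round and $V=0$.
\end{abstract}

\section{Introduction}

We study a linear bandit agent who knows that the best arm is reliable. In each round the agent picks one of $K$ vectors in $\R^d$ and receives a bounded reward whose mean is linear in that vector. The noise may differ arbitrarily from arm to arm. The side information is that the rewards of the best arm, whichever it is, have small variance. We ask how much the noise of the remaining arms must cost.

The question comes from the work of Sharma, Basu, Shanmugam and Shakkottai on bandits with mean bounds \cite{sharma}. Their GLUE algorithm rests on the observation that only the index of the best arm has to be an upper confidence bound. A bound on the noise of that one arm can therefore set the exploration rate of all arms, which they call \emph{global under-exploration}. They also explain why their linear algorithm cannot do the same: regression pools the samples of all arms, so noisy arms corrupt the estimate of the best one. Whether another algorithm could do it was not settled.

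Side information of this kind arises in their motivating application. Suppose a log records patient outcomes under an expert who always prescribes the best treatment, but omits most of what the expert saw. By the law of total variance, the variance of the logged outcomes bounds the average variance of the best treatment. It gives no direct measurement of how erratic the other treatments are.

The difficulty is that an arm which is offered only a few times cannot be tested for noise individually. The agent must instead \emph{learn a rule} for finding quiet arms. One such rule is known to exist, namely the optimal policy. Searching for it forces the agent to absorb about $\sqrt{dKT}$ units of variance, and the search is computationally hard. We make these statements precise as follows.

\textbf{Contribution 1: An algorithm.} We give Linear Under-exploration by Gated Elimination (LUGE), which may discard an arm without evidence that it is suboptimal. If the variances of the best arms sum to at most $V$, its regret is
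\[
\tilde O\big(\sqrt{dV}+d^{3/4}(KT)^{1/4}\big)
\]
(Theorem~\ref{thm:upper}). Here $KT$ can be replaced by any known bound $\Lambda\ge d$ on the total variance of all offered arms. If there are only $M\ge d$ distinct arms, a polynomial-time version has regret $\tilde O(\sqrt{d(V+M)})$.

\textbf{Contribution 2: Matching lower bounds.} Together with the usual $\sqrt{dT}$, these rates are optimal in all parameters at once, up to logarithms, when $d\gtrsim\log T$ (Theorem~\ref{thm:main}). Regret polynomial in $T$ is unavoidable already for $d=4$, $K=2$ and $V=0$ (Theorem~\ref{thm:lower}).

\textbf{Contribution 3: A computational barrier.} For $K=2$ and $V=0$ the minimax regret is $\tilde\Theta(d^{3/4}T^{1/4})$. Under a standard cryptographic assumption, polynomial-time algorithms cannot improve on $\sqrt{dT}$ by any power of $d$ (Theorem~\ref{thm:hard}). So the obstacle noticed in \cite{sharma} can be partly overcome statistically, but in the worst case it applies to every efficient algorithm.

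\subsection{Related Work}

With finite, obliviously chosen action sets, the regret of linear bandits is $\tilde\Theta(\sqrt{dT})$ \cite{auer,chu}. We use the layered elimination scheme of these papers. Variance-aware algorithms replace $T$ by the total variance of the arms that the agent \emph{plays} \cite{zhang,zhao}; see \cite{he} for lower bounds and \cite{jia} for general function classes. That quantity can be of order $T$ even when the best arm is noiseless. Recent refinements treat fixed action sets \cite{zhao26} and noise in the parameter \cite{ezer}. Capping the leverage of each sample by a weight, as we do, follows \cite{zhao}.

Ye et al.\ \cite{ye} show that no bound in terms of the variance of the best arm alone can hold on all instances simultaneously. Their argument uses an alternative instance whose best arm is noisy. Side information excludes that alternative, and this is why we assume it. For unstructured arms, suitably tuned algorithms do scale with the variance of the best arm \cite{weiluo}. The device of penalizing squared deviations, in order to move a variance term from the learner to the comparator, is due to work on prediction with experts \cite{cms,hazan}. We combine it with EXP4 \cite{exp4}.

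Wei, Luo and Agarwal \cite{wla} find a rate $\sqrt{\mathcal E}\,T^{1/4}$ for contextual bandits with loss predictors. There $\mathcal E$ measures the prediction error on \emph{all} actions, and it can be of order $T$ in our setting. Our lower bound builds on the construction with one hidden good action used in \cite{wla,jia} and in apple tasting \cite{apple}. That construction needs a large function class. We fit it into logarithmic dimension by using the noise of the suboptimal arms to hide the linear structure.

Our hardness result uses Goldreich's generator \cite{goldreich}, under the assumption from which Daniely and Vardi \cite{dv} derive hardness of PAC learning. The underlying task, finding a region that contains only quiet arms, resembles reliable learning, which Kalai, Kanade and Mansour \cite{kkm} connected to learning DNF formulas.

\section{Linear Bandits with a Quiet Best Arm}

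The agent knows a set $\A$ of $M$ arms in the unit ball of $\R^d$. Arm $a$ has an unknown reward distribution $\nu_a$ on $[0,1]$, with mean $\mu_a=\ip{a}{\theta^*}$ and variance $\sigma_a^2$, where $\|\theta^*\|\le\sqrt d$. Nothing else is assumed about the map $a\mapsto\nu_a$.

In round $t=1,\dots,T$ the agent sees a nonempty set $\A_t\subseteq\A$ of at most $K$ arms, plays $A_t\in\A_t$, and receives a fresh sample $Y_t\sim\nu_{A_t}$. The sets are \emph{oblivious}: they are generated, possibly at random, before the interaction begins. We assume $K,T\ge2$ and $d\le T$. Let $a_t^*$ be the lexicographically largest arm of highest mean in $\A_t$, and define
\[
R_T=\E\sum_{t=1}^T(\mu_{a_t^*}-\mu_{A_t}),\qquad
V_T^*=\E\sum_{t=1}^T\sigma^2_{a_t^*},\qquad
\Lambda_T=\E\sum_{t=1}^T\sum_{a\in\A_t}\sigma_a^2 .
\]
The side information is a pair of bounds $V\ge V_T^*$ and $\Lambda\ge\Lambda_T$. The choice $\Lambda=KT$ is always valid and says nothing about the suboptimal arms. Let $\mathcal R$ be the minimax value of $R_T$ over instances that satisfy these bounds, for the worst set $\A$ of at most $M$ arms. Our main statistical result is the following.

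\begin{theorem}\label{thm:main}
Let $48\log T\le d\le\min\{T,M,\Lambda\}$ and $0\le V\le\Lambda\le KT$. Put
\[
\Gamma=\min\Big\{T,\ V+\min\big\{M,\sqrt{d\Lambda}\big\}\Big\}.
\]
There are universal constants $c,C>0$ such that
\[
c\,\frac{\sqrt{d\,\Gamma}}{\log T}\ \le\ \mathcal R\ \le\ C\sqrt{d\,\Gamma}\,\log^3(KTM).
\]
For i.i.d.\ action sets the same bounds hold with $\log^3(KT)$ on the right, and $M=\infty$ is allowed.
\end{theorem}

The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. We begin with a concentration inequality that the algorithm needs.

\section{Concentration with a Growing Design Matrix}

Our algorithm uses half of its samples to measure the noise in the other half. The measurement must be valid in every direction, relative to a design matrix that itself depends on past measurements. A union bound over directions would lose a factor $d$. The next lemma avoids this loss.

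\begin{lemma}\label{lem:matrix}
Let $(\mathcal F_t)$ be a filtration and $\tau,D,L>0$. Let $x_t\in\R^d$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t\in[-1,1]$ be $\mathcal F_t$-measurable with $\E[\xi_t+\xi_t^2\mid\mathcal F_{t-1}]\le0$. Let $0\prec G_0\preceq\dots\preceq G_T$ be adapted matrices with $x_t^\top G_{t-1}^{-1}x_t\le\tau$ and $\log(\det G_T/\det G_0)\le D$. With probability at least $1-(d+D)e^{-L}$,
\[
\sum_{s\le t}\xi_sx_sx_s^\top\preceq\tau L\,G_t\qquad\text{for all }t\le T.
\]
\end{lemma}

Goranci et al.\ \cite{goranci} proved a Freedman-type inequality of this kind for online spectral sparsification. Appendix~\ref{app:matrix} gives a short direct proof of the one-sided form that we use.

\section{Linear Under-exploration by Gated Elimination}

LUGE (Algorithm~\ref{alg}) has a parameter $\lambda\in(0,1]$, which sets the price of variance. Let
\[
L=4\log(KT),\quad J=\lceil\log_2T\rceil,\quad\kappa=8\lambda,\qquad
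\eps_\ell=2^{-\ell},\quad\tau_\ell=\frac{\lambda\eps_\ell}{64L},\quad\gamma_\ell=\frac{\eps_\ell^2}{64L}.
\]
Layer $\ell\in\{1,\dots,J\}$ estimates means to accuracy $\eps_\ell$. It keeps its own design matrix $G$, response vector $b$, noise matrix $Q$ and \emph{gate}. We drop the index $\ell$ when the layer is fixed.

\begin{algorithm}[t]
\caption{Linear Under-exploration by Gated Elimination (LUGE)}\label{alg}
\begin{algorithmic}[1]
\STATE In every layer set $G=T^{-2}I$, $b=0$, $Q=0$, and initialize the gate.
\FOR{$t=1,\dots,T$}
\STATE Set $S=\A_t$ and $m(a)=1/2$ for $a\in S$.
\FOR{$\ell=1,\dots,J$, with the variables of layer $\ell$,}
\STATE Let $U=\{a\in S:\ a^\top G^{-1}a>\tau\ \text{ or }\ a^\top G^{-1}QG^{-1}a>\gamma\}$.
\STATE Give $U$ to the gate, which either selects an arm of $U$ or passes.
\IF{the gate selects $a$}
\STATE Play $a$ and observe $Y$.
\STATE Set $w=\min\{1,(\tau/a^\top G^{-1}a)^{1/2}\}$, $x=wa$, $z=(|Y-m(a)|-2\eps)_+^2$. Toss a fair coin.
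\STATE On heads: $G\leftarrow G+xx^\top$, $b\leftarrow b+wYx$, $\hat z=0$.
\STATE On tails: $Q\leftarrow Q+zxx^\top$, $\hat z=2z$.
\STATE Report $\hat z$ to the gate and \textbf{end the round}.
\ENDIF
\STATE If $U=S$, leave the loop over layers.
\STATE Set $S\leftarrow S\setminus U$. For $a\in S$ let $m(a)$ be $a^\top G^{-1}b$, clipped to $[0,1]$.
\STATE Set $S\leftarrow\{a\in S:\ m(a)\ge\max_{a'\in S}m(a')-2\eps\}$.
\ENDFOR
\STATE Play any arm of $S$ and ignore the reward.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The set $U$ consists of the arms whose means the layer cannot yet certify. When the gate passes, the layer gives up on these arms for the round, although one of them may be the best. We use three gates. \emph{Layers with $\eps\ge\kappa$ always use the open gate.} The remaining layers all use one of the three. Arms are ordered lexicographically.

\textbf{Open gate:} Select the first arm of $U$. Pass only if $U$ is empty.

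\textbf{Credit gate:} Each arm starts with credit $2\kappa L$. Select the first arm of $U$ with positive credit, and pass if there is none. After selecting an arm, add $\eps-\kappa\hat z$ to its credit.

\textbf{Expert gate:} An \emph{expert} $\pi$ recommends an arm $\pi_t\in\A_t$ as a function of $\A_1,\dots,\A_t$. A finite family of experts with a positive prior $q_1$ has \emph{complexity} $H\ge1$ if it contains an expert $\pi^*$ with $\pi^*_t=a_t^*$ for all $t$ and $\E\log(1/q_1(\pi^*))\le H$. This expert may depend on $\theta^*$ and on the whole sequence of action sets.

The gate draws $\pi\sim q_t$, selects $\pi_t$ if $\pi_t\in U$, and passes otherwise. Put $p_t(a)=q_t\{\pi:\pi_t=a\}$ and $\zeta=\kappa^{-1}\sqrt{H/(\Lambda+H)}$. The update is
\[
q_{t+1}(\pi)\propto q_t(\pi)e^{\zeta g_t(\pi)},\qquad
g_t(\pi)=\ind\{\pi_t\in U\}\Big(\eps-\kappa\hat z\,\frac{\ind\{\pi_t\text{ is selected}\}}{p_t(\pi_t)}\Big).
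\]
It is also made after a pass, with $\hat z=0$. In rounds that do not reach the layer we set $U=\emptyset$.

\begin{lemma}\label{lem:experts}
For $2\le M<\infty$ there is a family of complexity $H=2d\log M$. For i.i.d.\ action sets and any $\A$, there is a family of complexity $H=2+d(1+\log T)\log(KT)$. Neither family depends on $\theta^*$ or on the law of the action sets.
\end{lemma}

\subsection{Key Ideas}

\textbf{1. Rewarding quiet exploration.} The gate does not try to maximize reward. It earns $\eps$ for sampling any uncertain arm and pays $\kappa$ per unit of noise. The optimal policy earns $\eps$ whenever the best arm is uncertain, and pays only about $\kappa V_T^*$ in total. So if the best arm is often uncertain, a gate that competes with this policy must have large net earnings.

\textbf{2. Quiet exploration cannot last.} Each quiet sample of an uncertain arm makes progress in the regression. We show that the net earnings of \emph{any} gate are $\tilde O(d/\lambda)$. Together with the first idea, this limits how often the best arm can be discarded.

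\textbf{3. Hiding the regression from the gate.} A sample is used either for estimating means or for measuring noise. The design of a layer is therefore independent of the noise in its own regression. This gives the factor $\sqrt d$ rather than $d$.

\subsection{Regret of LUGE}

\begin{theorem}\label{thm:upper}
For every $\lambda\in(0,1]$, LUGE satisfies
\[
R_T\le5+256J\Big(\lambda\,(V_T^*+W)+\frac{32\,dL^2}{\lambda}\Big),
\]
where
\[
W=\begin{cases}
1+\E\sum_t\sigma^2_{A_t}\ \ (\le T)&\text{for the open gate,}\\
ML&\text{for the credit gate,}\\
\sqrt{H(\Lambda+H)}&\text{for the expert gate, provided }\Lambda_T\le\Lambda.
\end{cases}
\]
In particular, if $B\ge V_T^*+W$ is known, then $\lambda=\min\{1,L\sqrt{d/B}\}$ gives $R_T=O(L^2\sqrt{dB}+dL^3)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Fix a layer. Let $n$ be the number of rounds in which its gate selects an arm, and let $Z$ be the sum of $z$ over these rounds. Let $n^*$ be the number of rounds with $a_t^*\in U$. Lemma~\ref{lem:matrix} shows that the means of arms outside $U$ are estimated to within $\eps$. The layer is then responsible for regret at most $8\eps(n+n^*)$. The first two key ideas give
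\begin{align}
\eps\,\E n^*&\le2\eps\,\E n-\kappa\,\E Z+4\kappa(V_T^*+W),\label{eq:gate}\\
\eps\,\E n&\le256\,dL^2/\lambda+2\lambda\,\E Z.\label{eq:count}
\end{align}
Adding four times \eqref{eq:count} to \eqref{eq:gate} cancels $Z$, the noise of the arms that were played.
\end{proof}

Appendix~\ref{app:upper} contains the full proofs of Theorem~\ref{thm:upper} and Lemma~\ref{lem:experts}.

\subsection{Comparisons and Discussions}

\textbf{LUGE and existing algorithms:} Table~\ref{tab} lists the guarantees. If the best arm has standard deviation $\sigma_*$ in every round, the leading term for LUGE is $\sigma_*\sqrt{dT}$. This is the regret one would have if \emph{all} arms were that quiet. By Theorem~\ref{thm:main} with $\Lambda=KT$, it is attainable exactly when $\sigma_*^2\gtrsim\min\{1,M/T,\sqrt{dK/T}\}$, up to logarithms.

\begin{table}[h]
\centering
\caption{Regret up to logarithms and an additive $d$, with no information on suboptimal arms.}\label{tab}
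\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Algorithm&Regret&Polynomial time\\\hline
SupLinUCB \cite{chu}&$\sqrt{dT}$&Yes\\\hline
SAVE \cite{zhao}&$d\,(\sum_t\sigma_{A_t}^2)^{1/2}$&Yes\\\hline
LUGE, credit gate&$\sqrt{dV}+\sqrt{dM}$&Yes\\\hline
LUGE, expert gate&$\sqrt{dV}+d^{3/4}(KT)^{1/4}$&No (see Theorem~\ref{thm:hard})\\\hline
\end{tabular}
\end{table}

\textbf{Incorrect side information:} Theorem~\ref{thm:upper} holds for every $\lambda$. If $V$ underestimates $V_T^*$ by some factor, the regret bound grows by at most that factor.

\textbf{Variance bounds that come from mean bounds:} As in \cite{sharma}, mean bounds may certify that $\E\sum_t\mu_{a_t^*}(1-\mu_{a_t^*})\le V$. This is stronger information than $V_T^*\le V$, because it also controls nearly optimal arms:
\[
\sigma_a^2\le\mu_a(1-\mu_a)\le\mu_{a_t^*}(1-\mu_{a_t^*})+(\mu_{a_t^*}-\mu_a).
\]
The open gate then has $W\le1+V+R_T$. Taking $\lambda=\min\{1/(512J),L\sqrt{d/(V+1)}\}$ and rearranging gives $R_T=\tilde O(\sqrt{dV}+d)$ in polynomial time. The next two sections show that neither this rate nor this efficiency survives when only the noise of the best arm is known.

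\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Both statements below hold with i.i.d.\ action sets.
\begin{enumerate}
\item Under the conditions of Theorem~\ref{thm:main}, $\mathcal R\ge c\sqrt{d\,\Gamma}/\log T$.
\item For each fixed $d\ge4$ there is $c_d>0$ such that, for all large $T$, every algorithm has $R_T\ge c_d\,T^{\frac14-\frac1{4(d-2)}}$ on some instance with $K=2$ and $V_T^*=0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Each round offers a safe, noiseless arm and one of $N$ nearly orthogonal risky arms. At most one risky arm beats the safe arm, by about $\eps$, and that arm is noiseless. The other risky arms are worse by about $\eps$ and are noisy. Their means depend linearly on the identity of the good arm. For $\eps\approx N^{-1/2}$, however, $N$ noisy samples cannot detect this dependence. The agent must either try a constant fraction of the arms, at cost $\eps N$, or miss the good one, at cost $\eps T/N$. For $N=\sqrt T$ both costs are $T^{1/4}$. Larger action sets and independent copies give the dependence on $K$ and $d$. The full proof is in Appendix~\ref{app:lower}.
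\end{proof}

\section{A Barrier for Polynomial-Time Algorithms}

The expert gate enumerates exponentially many policies. We show that superpolynomial time is necessary under the following assumption, which is the main assumption of \cite{dv}. For $\omega\in\{0,1\}^n$ and a tuple of indices $I$, write $\omega_I$ for the corresponding tuple of bits.

\begin{assumption}[Local pseudorandom generators]\label{asm}
For every $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $\omega\in\{0,1\}^n$ be uniform, and let $I_t$, $t\le n^s$, be independent uniform $k$-tuples of distinct elements of $[n]$. No randomized polynomial-time algorithm that is given $(I_t,y_t)_{t\le n^s}$ distinguishes $y_t=P(\omega_{I_t})$ from independent uniform bits $y_t$ with advantage above $1/3$ for all large $n$.
\end{assumption}

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{asm} holds. Fix $\beta>0$ and $s>1$, and let $T=\lfloor d^s\rfloor$. There is a class of instances with $K=2$, $V_T^*=0$, i.i.d.\ action sets and $M=\mathrm{poly}(d)$, on which no algorithm running in time $\mathrm{poly}(d)$ guarantees
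\[
R_T\le d^{1/2-\beta}\sqrt T
\]
for all large $d$.
\end{theorem}

LUGE has regret $\tilde O(d^{3/4}T^{1/4})$ on this class. Taking $s$ large shows that no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{1/2-\alpha}$, for any $\alpha>0$, on all instances with $K=2$ and $V_T^*=0$.

\begin{proof}[Proof Sketch]
A risky arm is a guess at a constant number of bits of $\omega$. Its mean falls linearly with the number of wrong bits, and it beats the safe arm only if the guess is entirely correct. The reward is noisy when the guess contradicts a hidden output of the generator. Correct guesses are therefore noiseless. We arrange that \emph{every} wrong guess is contradicted with some probability, so that its mean can be hidden in the noise. The rewards can then be simulated without knowing $\omega$. An agent with small regret finds many guesses that are not contradicted, which is impossible when the outputs are truly random. The full proof is in Appendix~\ref{app:hard}.
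\end{proof}

\section{Conclusion}

Global under-exploration is possible in linear bandits at a definite price. Up to logarithms, the agent performs as if the variance of the best arms were increased by $\min\{M,\sqrt{d\Lambda}\}$. Under Assumption~\ref{asm}, the second of these terms is out of reach in polynomial time.

Our upper bounds need oblivious action sets, and they carry a factor polylogarithmic in $M$ unless the sets are i.i.d. Adaptively chosen sets change the minimax rate even without side information \cite{jin}, and we leave that case open. We also do not know the exact exponent of $T$ in constant dimension, or the best polynomial-time regret when $M$ lies between $\sqrt{dKT}$ and $T$.

\appendix

\section{Concentration with a Growing Design Matrix}\label{app:matrix}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let $S_t=\sum_{s\le t}\xi_sx_sx_s^\top$ and
\[
\Phi(S,G)=\tr\exp(G^{-1/2}SG^{-1/2}/\tau)=\tr\exp(G^{-1}S/\tau).
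\]

\emph{Changing $S$.} The matrix $P=G_{t-1}^{-1/2}x_tx_t^\top G_{t-1}^{-1/2}/\tau$ satisfies $0\preceq P\preceq I$. Hence $e^{\xi_tP}\preceq I+\xi_tP+\xi_t^2P^2\preceq I+(\xi_t+\xi_t^2)P$, and $\E[e^{\xi_tP}\mid\mathcal F_{t-1}]\preceq I$. The Golden--Thompson inequality, $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ for symmetric $X,X'$, now gives
\[
\E[\Phi(S_t,G_{t-1})\mid\mathcal F_{t-1}]\le\Phi(S_{t-1},G_{t-1}).
\]

\emph{Changing $G$.} Let $G=G(u)=G_{t-1}+u\Delta$ with $\Delta=G_t-G_{t-1}\succeq0$, and let $X=G^{-1/2}S_tG^{-1/2}/\tau$. The matrix $B=G^{-1}S_t/\tau=G^{-1/2}XG^{1/2}$ has derivative $-G^{-1}\Delta B$. Since $-ye^y\le1$ for all real $y$,
\[
\frac{d}{du}\Phi(S_t,G)=-\tr(Be^BG^{-1}\Delta)=-\tr\big(Xe^XG^{-1/2}\Delta G^{-1/2}\big)\le\tr(G^{-1}\Delta)=\frac d{du}\log\det G .
\]

Integrate over $u\in[0,1]$ and combine the two steps. It follows that $\Phi(S_t,G_t)+D-\log(\det G_t/\det G_0)$ is a nonnegative supermartingale with initial value $d+D$. By Ville's inequality, with the stated probability it never exceeds $e^L$. In that case every eigenvalue of $G_t^{-1/2}S_tG_t^{-1/2}/\tau$ is at most $L$.
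\end{proof}

\section{Regret of LUGE}\label{app:upper}

Probability estimates in Sections~\ref{app:acc}--\ref{app:gates} are made conditionally on the action sets. Fix a layer, and add a subscript $t$ to its variables in round $t$. We set $x_t=0$ and $z_t=\hat z_t=0$ if the layer selects no arm in that round. Let $m_t$ be the function $m$ on entry to the layer, and put
\[
\bar z_t(a)=\int(|y-m_t(a)|-2\eps)_+^2\,d\nu_a(y)\in[0,1].
\]
Since $\sigma_a^2\le\int(y-m_t(a))^2d\nu_a(y)$, we always have
\begin{equation}\label{eq:var}
\sigma_a^2\le2\bar z_t(a)+8\eps^2 .
\end{equation}
The coin is independent of the reward, so $\E\sum_t\hat z_t=\E Z$. Since $G\preceq(T^{-2}+T)I$, the quantity $\log\det G$ increases by at most $D=d\log(1+T^3)\le dL$ in total.

\subsection{Accuracy of the Estimates}\label{app:acc}

\begin{lemma}\label{lem:acc}
Let $\mathcal E$ be the event that $|a^\top G^{-1}b-\mu_a|\le\eps$ in every layer, at the start of every round that reaches it, for every $a\in S\setminus U$. Then $\PP(\mathcal E^c)\le1/(KT)$.
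\end{lemma}

\begin{proof}
\emph{The noise matrix.} Fix a layer. Apply Lemma~\ref{lem:matrix}, letting $\mathcal F_{t-1}$ contain everything up to and including the choice of $A_t$. Take $\xi_t=\bar z_t(A_t)/8$ on heads, $\xi_t=-z_t/2$ on tails, and $\xi_t=0$ if the layer selects nothing. When it selects an arm, $z_t^2\le z_t$ gives
\[
\E[\xi_t+\xi_t^2\mid\mathcal F_{t-1}]\le\tfrac12\big(\tfrac18+\tfrac1{64}-\tfrac12+\tfrac14\big)\bar z_t(A_t)\le0 .
\]
The weight $w$ ensures $x^\top G^{-1}x\le\tau$. So, except with probability $(d+D)e^{-L}$, at all times
\begin{equation}\label{eq:noise}
\sum_{s\text{ heads}}\bar z_s(A_s)\,x_sx_s^\top\preceq4Q+8\tau L\,G ,
\end{equation}
where the sum is over the past heads of this layer.

\emph{Independence.} Generate all randomness in advance. For each layer and round, draw a coin, a random seed for the gate, and two independent rewards for each arm in $\A_t$. One reward is used on heads and the other on tails. Let $\mathcal G$ be generated by all these variables for the earlier layers, and by all of them except the heads rewards for the present layer.

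A layer's state is never affected by later layers. Within a layer, heads rewards enter only $b$, and $b$ is used only to form the input of the next layer. By induction on $t$, the following are therefore $\mathcal G$-measurable: the rounds that reach the layer, its inputs $S$ and $m_t$, the sets $U$, the selected arms and their weights, and the matrices $G$ and $Q$. Given $\mathcal G$, the variables $\eta_s=Y_s-\mu_{A_s}$ on the heads of this layer are independent and centered, with variances $\sigma_{A_s}^2$.

\emph{The error.} Fix $t$ and $a\in\A_t$. Work on the $\mathcal G$-measurable event that round $t$ reaches the layer, $a\in S\setminus U$, and \eqref{eq:noise} holds. We have
\[
a^\top G^{-1}b-\mu_a=\sum_{s\text{ heads}}w_s(a^\top G^{-1}x_s)\eta_s-T^{-2}a^\top G^{-1}\theta^* .
\]
Each summand has absolute value at most $\tau$, by Cauchy--Schwarz. By \eqref{eq:var} and \eqref{eq:noise}, the conditional variance of the sum is at most
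\[
a^\top G^{-1}\big(8Q+16\tau LG+8\eps^2G\big)G^{-1}a\le8\gamma+16\tau^2L+8\eps^2\tau\le13\gamma .
\]
By Bernstein's inequality, except with probability $2e^{-L}$ the sum has absolute value at most $\sqrt{26\gamma L}+2\tau L/3\le0.65\eps$. The last term has absolute value at most $\sqrt{\tau d}/T\le\sqrt{2\tau\eps}\le0.18\eps$, because $d\le T$ and $\eps\ge1/(2T)$.

There are at most $T$ layers, and $d+D\le T+3T^2$. A union bound gives $\PP(\mathcal E^c)\le T(T+3T^2+2KT)(KT)^{-4}\le1/(KT)$.
\end{proof}

On $\mathcal E$, the set $S$ that enters layer $\ell$ satisfies
\begin{equation}\label{eq:inv}
|m_t(a)-\mu_a|\le2\eps_\ell\quad\text{and}\quad|\mu_a-\mu_{a'}|\le8\eps_\ell\qquad(a,a'\in S).
\end{equation}
This is trivial for $\ell=1$, and otherwise follows from the elimination step of layer $\ell-1$. It also holds for $\ell=J+1$, meaning the set left after the elimination step of layer $J$. The first inequality gives $z_t\le(Y_t-\mu_{A_t})^2$ on $\mathcal E$, and for $a\in S$,
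\begin{equation}\label{eq:zbar}
\bar z_t(a)\le\sigma_a^2+\ind_{\mathcal E^c}.
\end{equation}

\subsection{The Number of Samples}

\begin{lemma}\label{lem:count}
Inequality \eqref{eq:count} holds in every layer, for any gate.
\end{lemma}

\begin{proof}
A head with $a^\top G^{-1}a>\tau$ multiplies $\det G$ by $1+\tau$. There are at most $dL/\log(1+\tau)\le2dL/\tau$ of these.

For the other heads, consider the potential $\tr(G^{-1}Q)\ge0$, which starts at zero. A tail raises it by $zx^\top G^{-1}x\le\tau z$. By the Sherman--Morrison formula, a head lowers it by
\[
\frac{x^\top G^{-1}QG^{-1}x}{1+x^\top G^{-1}x}\ge0 .
\]
If $a^\top G^{-1}a\le\tau$, then $x=a$, and this decrease is at least $\gamma/2$ because $a\in U$. So the total number of heads is at most $2dL/\tau+(2\tau/\gamma)\sum_{\text{tails}}z_t$. Taking expectations and doubling gives $\E n\le4dL/\tau+(2\tau/\gamma)\E Z$. Multiplying by $\eps$ gives \eqref{eq:count}.
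\end{proof}

\subsection{The Gates}\label{app:gates}

\begin{lemma}\label{lem:gate}
Inequality \eqref{eq:gate} holds in every layer, with $W$ as in Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
\textbf{Open gate.} Here $n^*\le n$. If $\eps\ge\kappa$, then $\kappa Z\le\eps n$, so \eqref{eq:gate} holds for any $W\ge0$. If $\eps<\kappa$, it follows from $\E Z\le1+\E\sum_t\sigma_{A_t}^2$, a consequence of \eqref{eq:zbar}. For the other two gates we have $\eps<\kappa$.

\textbf{Credit gate.} No credit falls below $-2\kappa$. Summing the changes in credit over all arms gives
\begin{equation}\label{eq:credit}
0\le\eps\,\E n-\kappa\,\E Z+2\kappa M(L+1).
\end{equation}
Call $a$ \emph{quiet} if $\sigma_a^2\le\eps/(4\kappa)$. The expected number of rounds in which $a_t^*$ is not quiet is at most $4\kappa V_T^*/\eps$.

Suppose $\mathcal E$ holds and a quiet arm $a$ runs out of credit. Then the running sum of $(Y_t-\mu_a)^2-\eps/(2\kappa)$, over the rounds in which the gate selects $a$, reaches $L$. For $Y\sim\nu_a$ we have $\E e^{(Y-\mu_a)^2}\le1+2\sigma_a^2\le e^{\eps/(2\kappa)}$. By Ville's inequality, the running sum reaches $L$ with probability at most $e^{-L}$. At most $KT$ arms are offered. So, except with probability $2/T$, all quiet arms keep positive credit, and the gate selects an arm whenever $U$ contains a quiet arm. Hence
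\[
\eps\,\E n^*\le\eps\,\E n+4\kappa V_T^*+2\kappa .
\]
Add \eqref{eq:credit} and use $M(L+1)+1\le2ML$.

\textbf{Expert gate.} We have $\zeta g_t\le\zeta\eps\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, the usual analysis of exponential weights gives
\[
\sum_tg_t(\pi^*)\le\frac1\zeta\log\frac1{q_1(\pi^*)}+\sum_t\ip{q_t}{g_t}+\zeta\sum_t\ip{q_t}{g_t^2}.
\]
Let $\E_t$ condition on all action sets, which fixes $\pi^*$, and on everything before the gate's draw in round $t$. Given that $a$ is selected, $\hat z_t$ has mean $\bar z_t(a)$ and second moment at most $2\bar z_t(a)$. Therefore
\begin{align*}
\E_tg_t(\pi^*)&=\ind\{a_t^*\in U_t\}\big(\eps-\kappa\bar z_t(a_t^*)\big),\\
\ip{q_t}{g_t}&=\eps\,p_t(U_t)-\kappa\hat z_t,\\
\E_t\ip{q_t}{g_t^2}&\le\eps^2p_t(U_t)+2\kappa^2\sum_{a\in U_t}\bar z_t(a).
\end{align*}
Also $\E\sum_tp_t(U_t)=\E n$. Take expectations, and use \eqref{eq:zbar}, Lemma~\ref{lem:acc} and $\zeta\eps\le1$:
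\[
\eps\,\E n^*-\kappa(V_T^*+1)\le\frac H\zeta+2\eps\,\E n-\kappa\,\E Z+2\zeta\kappa^2(\Lambda+1).
\]
Finally, $H/\zeta=\kappa W$, $2\zeta\kappa^2(\Lambda+1)\le2\kappa W$, and $1\le W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
\textbf{Finite $\A$.} For $\theta\in\R^d$, take the expert that recommends the lexicographically largest maximizer of $\ip a\theta$. It is determined by the signs, including zeros, of the $h=\binom M2$ linear forms $\ip{a-a'}{\theta}$. An arrangement of $h$ hyperplanes in $\R^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d\le M^{2d}$ faces. Use the uniform prior on the distinct experts.

\textbf{I.i.d.\ action sets.} We combine the construction of experts from mistakes in \cite{bps} with the classical leave-one-out bound for support vectors. Index the experts by $c\in\{0,\dots,K\}^T$. Under the prior the $c_t$ are independent, equal to $0$ with probability $1-1/T$ and otherwise uniform on $[K]$. If $1\le c_t\le|\A_t|$, the expert recommends the $c_t$-th arm of $\A_t$. Otherwise it recommends the first maximizer of $\ip a\theta$, where $\theta$ is the minimum-norm solution of
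\[
\ip{\pi_s-a}{\theta}\ge1\qquad(s<t,\ a\in\A_s\setminus\{\pi_s\}),
\]
or $\theta=0$ if there is no solution. Let $\pi^*$ use $c_t\ne0$ only when this is needed to recommend $a_t^*$. If that happens $F$ times, then $\log(1/q_1(\pi^*))\le2+F\log(KT)$.

For $I\subseteq[t]$, let $\theta(I)$ be the minimum-norm solution of the constraints with $\pi_s=a_s^*$, $s\in I$. It exists, since a large multiple of $\theta^*+(u,u^2,\dots,u^d)$ is feasible for small $u>0$. By the KKT conditions and Carath\'eodory's theorem, $\theta([t])$ is a nonnegative combination of the normals of at most $d$ active constraints. It is then also the minimum-norm solution of every subsystem that contains these constraints. So $\theta([t]\setminus\{s\})\ne\theta([t])$ for at most $d$ indices $s$. By exchangeability, $\PP(\theta([t-1])\ne\theta([t]))\le d/t$. When the two are equal, $\pi^*$ uses $c_t=0$. Thus $\E F\le d(1+\log T)$.
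\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $\mathcal E$ and fix a round $t$. Let $\ell\le J+1$ be the last layer entered with $a_t^*\in S$. The arm played lies in this set $S$, so by \eqref{eq:inv} the round has regret at most $8\eps_\ell$. If $\ell=J+1$, this is at most $4/T$. If $\ell\le J$, then either the gate of layer $\ell$ selects an arm or $a_t^*\in U$. Indeed, otherwise $a_t^*$ would survive the elimination step and enter layer $\ell+1$. The event $\mathcal E^c$ contributes at most $1$ to $R_T$, so
\[
R_T\le5+8\sum_{\ell=1}^J\eps_\ell\,\E[n_\ell+n_\ell^*].
\]
By Lemmas~\ref{lem:count} and~\ref{lem:gate}, we may add four times \eqref{eq:count} to \eqref{eq:gate}. Since $\kappa=8\lambda$, this gives
\[
\eps_\ell\,\E[n_\ell^*+2n_\ell]\le32\lambda(V_T^*+W)+1024\,dL^2/\lambda .
\]
Summing over the layers proves the first claim. The second follows from $J\le L$.
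\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The three gates allow $B=2T$, $B=V+ML$ and $B=V+\sqrt{H(\Lambda+H)}$. Use the gate with the smallest $B$. Since $\Lambda\ge d$, we have $\sqrt{H(\Lambda+H)}\le2(H/d)\sqrt{d\Lambda}$. By Lemma~\ref{lem:experts}, $H/d=O(\log M)$ in general and $H/d=O(L^2)$ for i.i.d.\ sets. The term $dL^3$ is absorbed because $\Gamma\ge d$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In this appendix and the next, an arm is given by a vector $x$ in the unit ball of $\R^{d-1}$. Its mean is $\frac12+\ip x\vartheta$, where $\|\vartheta\|^2\le(d-1)/4$. This is an instance of our model with $a=(1,x)/2$ and $\theta^*=(1,2\vartheta)$. The \emph{safe} arm has $x=0$ and always pays $1/2$. All other arms are \emph{risky}. For Bernoulli distributions we use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

\begin{lemma}\label{lem:needle}
Let $D,k,N,h$ be positive integers with $h\mid N$ and $D(k+1)<d$. Let $r\in(0,\frac12]$ satisfy $DN^2\le rhT$. Suppose $\R^k$ contains a set $\mathcal U$ of $N$ unit vectors with pairwise inner products at most $1-2r$. Then there is a set of $DN+1$ arms on which every algorithm has $R_T\ge D\sqrt N/128$ for some instance with i.i.d.\ action sets of size at most $h+1$, with $V_T^*=0$ and $\Lambda_T\le DN^2/(4r)$.
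\end{lemma}

\begin{proof}
\emph{Arms and action sets.} Take $D$ disjoint blocks of $k+1$ coordinates. In each block there is a risky arm $x=(u,1)/2$ for each $u\in\mathcal U$. Split the arms of each block into groups of size $h$. With probability $\rho=DN^2/(rhT)$, a round offers the safe arm and a uniformly random group. Otherwise it offers only the safe arm. Each risky arm is offered a binomial number of times with mean $N/r\ge2$. Also $\Lambda_T\le\rho Th/4=DN^2/(4r)$.

\emph{Prior.} Let $\eps=1/(8\sqrt N)$. Independently, each block is \emph{null} with probability $1/2$, and otherwise has a uniformly random \emph{good arm} $v\in\mathcal U$.
\begin{itemize}
\item In a null block, $\vartheta$ restricts to $2\eps(0,-1)$. All arms are Bernoulli with mean $\frac12-\eps$.
\item In a block with good arm $v$, $\vartheta$ restricts to $2\eps(v,r-1)$. Arm $v$ always pays $\frac12+\eps r$. Every other arm $u$ is Bernoulli with mean $\frac12+\eps(\ip uv-1+r)\in[\frac12-2\eps,\frac12-\eps r]$.
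\end{itemize}
Then $\|\vartheta\|^2\le D/8$. The best arm is always safe or good, so $V_T^*=0$.

\emph{One block.} Fix a block and the parameters of all other blocks. We show that the Bayes regret in rounds that offer this block is at least $\eps N/16$. Summing over the blocks then proves the lemma.

Let $\PP_0$ and $\PP_v$ be the laws of the interaction when the block is null and when it has good arm $v$. Let $n$ be the number of plays of its risky arms. If $\E_0n\ge N/8$, the null case alone contributes $\eps N/16$. So assume $\E_0n<N/8$.

Let $F_v$ be the event that arm $v$ is never played. The average of $\PP_0(F_v)$ over $v$ is at least $7/8$. Let $\PP_v'$ be the same as $\PP_v$, except that arm $v$ has its null distribution. Then $\PP_v'(F_v)=\PP_v(F_v)$, and the chain rule gives
\[
\mathrm{KL}(\PP_0\|\PP_v')\le6\eps^2\,\E_0n\le1/32 .
\]
By Pinsker's inequality, the average of $\PP_v(F_v)$ is at least $3/4$.

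A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with average probability at least $1/4$, arm $v$ is offered at least $N/(2r)$ times and is never played. On this event the regret is at least $\eps r\cdot N/(2r)$. The non-null case therefore contributes at least $\frac12\cdot\frac14\cdot\frac{\eps N}2=\eps N/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Part 1.} Let $W_0=\min\{T,M,\sqrt{d\Lambda}\}\ge d$ and $V_0=\min\{T,V\}$. Since $\Gamma\le W_0+V_0$, it suffices to treat the two terms separately.

\emph{The term $W_0$.} Take $r=1/4$, $k=\lceil8\log T\rceil$ and $D=\lfloor d/(4(k+1))\rfloor$. The assumption $d\ge48\log T$ gives $D\ge1$ and $d/(96\log T)\le D\le d/8$. Let $N$ be the largest of $1,2,4,\dots$ with $N\le W_0/d$. Let $h$ be the smallest of them with $h\ge4DN^2/T$.

Since $4DN\le T$, we have $h\le N$, so $h\mid N$. Since $DN^2\le W_0^2/(8d)\le\Lambda/8\le KT/8$, we have $h\le K-1$ and $DN^2/(4r)\le\Lambda$. Also $DN+1\le M$. By Hoeffding's inequality, a normalized sign vector in $\R^k$ has inner product above $1/2$ with at most a fraction $e^{-k/8}\le1/T$ of all such vectors. A greedy choice therefore produces the set $\mathcal U$. Lemma~\ref{lem:needle} now gives $\mathcal R\ge c\sqrt{dW_0}/\log T$.

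\emph{The term $V_0$.} We may assume $V_0\ge d$, since otherwise $V_0\le W_0$. Take Bernoulli risky arms $e_1,\dots,e_{d-1}$. Let $\vartheta$ be uniform on $\{\pm\eps\}^{d-1}$, where $\eps=\frac18\sqrt{(d-1)/V_0}$. With probability $V_0/T$, a round offers the safe arm and a uniformly random risky arm. Otherwise it offers only the safe arm. Then $V_T^*\le\Lambda_T\le V_0\le V\le\Lambda$.

Flipping the sign of $\vartheta_j$ changes the law of the history by a KL divergence of at most $\frac{V_0}{d-1}\cdot\frac{4\eps^2}{1/4-\eps^2}\le\frac12$, and hence by total variation at most $1/2$. So whenever arm $j$ is offered, the agent chooses wrongly with probability at least $1/4$ under the prior. The Bayes regret is at least $\eps V_0/4=\sqrt{(d-1)V_0}/32$.

\textbf{Part 2.} Take $D=h=1$, $k=d-2$, $N=\lfloor c'T^{(k-1)/(2k)}\rfloor$ and $r=N^2/T$, for a small constant $c'$ that depends on $k$. By a volume argument, the unit sphere of $\R^k$ contains at least $c_kr^{-(k-1)/2}$ points at mutual distance at least $2\sqrt r$. Their inner products are at most $1-2r$. Their number is at least $N$ provided $N^k\le c_kT^{(k-1)/2}$, which holds for small $c'$. Lemma~\ref{lem:needle} gives regret at least $\sqrt N/128\ge c_dT^{(k-1)/(4k)}$.
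\end{proof}

\section{A Barrier for Polynomial-Time Algorithms}\label{app:hard}

Fix $\beta$, $s$ and an integer $q\ge\max\{2,2/\beta\}$. For a large seed length $n$, set
\[
D=n^{q-1},\qquad d=Dn+1,\qquad T=\lfloor d^s\rfloor,\qquad m=T/D\ge n .
\]
Let $\eps$ be a power of two with $\frac12\le\eps n\sqrt m\le1$. Take $k$ and $P$ from Assumption~\ref{asm} for the exponent $qs+1$, so that the generator has at least $T$ outputs. The predicate $P$ is not constant, since it gives a pseudorandom generator. Below, $c_k$ and $C_k$ are positive constants that depend only on $k$.

\subsection{Guesses and Tests}

Fix a seed $\omega\in\{0,1\}^n$. A \emph{guess} is a pair $(B,z)$, where $B\subseteq\{2,\dots,n\}$ has $4k$ elements and $z\in\{0,1\}^B$ has $2k$ ones. We extend $z$ to $B\cup\{1\}$ by $z_1=\omega_1$. Let $\Delta(B,z)$ be the number of $i\in B$ with $z_i\ne\omega_i$.

A uniformly random guess can be generated as follows. Draw a uniform $k$-tuple $I$ of distinct elements of $[n]$. Draw $B$ uniformly among the $4k$-subsets of $\{2,\dots,n\}$ that contain all entries of $I$ other than $1$. Then draw $z$ uniformly. Say that the outcome is \emph{flagged} if $P(z_I)\ne P(\omega_I)$. Let $p(B,z)$ be the conditional probability of a flag given the guess.

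\begin{lemma}\label{lem:flag}
If $\Delta(B,z)=0$, then $p(B,z)=0$. Otherwise $p(B,z)\ge c_k/n$.
\end{lemma}

\begin{proof}
The first claim is clear. The event that $I$ contains $1$ has probability $k/n$, and by symmetry it is independent of the guess. Given the guess and whether this event occurs, $I$ is uniform over the compatible tuples. So every $k$-tuple of distinct elements of $B\cup\{1\}$ has conditional probability at least $c_k/n$. It remains to find one flagged tuple when $\Delta>0$. Suppose there is none.

For each $v\in\{0,1\}$, there are $2k$ indices in $B$ with $z_i=v$. Mark $k$ of them on which $\omega$ takes a common value, and call that value $\phi(v)$. For every $x\in\{0,1\}^k$ there is a tuple $I$ of marked indices with $z_I=x$ and $\omega_I=\phi(x)$, where $\phi$ acts coordinatewise. Hence $P=P\circ\phi$. As $P$ is not constant, $\phi$ is the identity or the negation.

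In both cases some $i\in B\cup\{1\}$ has $\omega_i\ne\phi(z_i)$. For the identity this holds because $\Delta>0$, and for the negation we take $i=1$. This index is not marked. Choose $x$ and $j$ with $P(x)\ne P(x\oplus e_j)$. Exchanging the two points if necessary, assume $x_j=z_i$. Let $I$ have $i$ in position $j$ and marked indices elsewhere, with $z_I=x$. Then $\omega_I=\phi(x\oplus e_j)$, so $P(\omega_I)=P(x\oplus e_j)\ne P(z_I)$. This is a contradiction.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The instances.} There are $D$ blocks of $n$ coordinates, and each block has its own seed $\omega$. Each guess $(B,z)$ gives a risky arm in each block. Within the block,
\[
x=\frac1{4k}\Big(e_1+\sum_{i\in B}(2z_i-1)e_i\Big),\qquad
\vartheta=4k\eps\Big((1-4k)e_1+\sum_{i=2}^n(2\omega_i-1)e_i\Big).
\]
The norm constraints hold for large $n$, the number of arms is polynomial in $n$, and the arm has mean $\frac12+\eps-2\eps\Delta$.

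If $\Delta=0$, the arm always pays $\frac12+\eps$. Otherwise let $p=p(B,z)$. The arm pays $\frac12+\eps$ with probability $1-p$. With probability $p$ it pays a Bernoulli reward of mean $\frac12+\eps-2\eps\Delta/p$. This is well defined for large $n$, because Lemma~\ref{lem:flag} gives $\eps\Delta/p\le C_k/\sqrt m$, and it has the required mean.

Each round offers the safe arm and a uniformly random risky arm. The risky arm is best exactly when $\Delta=0$. Hence $V_T^*=0$, and each wrong choice costs at least $\eps$. Suppose a polynomial-time algorithm has regret at most $d^{1/2-\beta}\sqrt T\le\sqrt{dT}/n^2$ on all these instances.

\emph{The distinguisher.} Its input is $(I_t,y_t)_{t\le T}$. It picks a uniformly random \emph{challenge block}, whose seed is meant to be the unknown seed of the generator. It draws uniform seeds for the other blocks. For each of the two possible values of $\omega_1$ in the challenge block, it runs the algorithm as follows.

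In each round it picks a uniformly random block. Blocks other than the challenge block are simulated according to the definition above. This takes polynomial time, up to exponentially small sampling error. For the challenge block, it generates $(B,z)$ from $I_t$ and sets $z_1$ to the assumed value of $\omega_1$. If the risky arm is played, it pays $\frac12+\eps$ when $P(z_{I_t})=y_t$. Otherwise it pays a Bernoulli reward of mean $\frac12+\eps$.

Let $X$ be the number of risky plays in the challenge block that paid $\frac12+\eps$, minus the number that paid $0$ or $1$. Put $\alpha=2^{-4k-2}$. The distinguisher accepts if $X\ge\alpha m$ in at least one of the two runs.

\emph{Uniform bits.} In each run, $y_t$ is independent of $I_t$, of the guess, and of everything up to the algorithm's choice in round $t$. So each risky play in the challenge block adds a fresh uniform sign to $X$. Hence $\E X^2\le m$, and the distinguisher accepts with probability at most $2/(\alpha^2m)=o(1)$.

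\emph{Pseudorandom bits.} Consider the run with the correct value of $\omega_1$, and condition on all seeds and on the challenge block. The simulation differs from the true instance only in the Bernoulli means of the challenge block. By the chain rule, the KL divergence between the true and the simulated transcript is at most
\[
m\cdot\max_{(B,z):\,\Delta>0}\ p\cdot\mathrm{kl}\Big(\tfrac12+\eps-\tfrac{2\eps\Delta}{p},\ \tfrac12+\eps\Big)\le C_k\,mn\eps^2\le C_k/n .
\]
So it suffices to show that $X\ge\alpha m$ with probability $1-o(1)$ on the true instance with uniform seeds.

With probability $1-o(1)$, the challenge seed has a fraction $\frac12+o(1)$ of ones. A random guess then has $\Delta=0$ with probability $2^{-4k}+o(1)$. So with probability $1-o(1)$, at least $2\alpha m$ rounds offer an arm of the challenge block with $\Delta=0$. The statistic $X$ is at least the number of these rounds, minus the number of wrong choices in the challenge block. On the true instance the challenge block is independent of the interaction. The expected number of wrong choices in it is therefore at most
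\[
\frac{\sqrt{dT}}{n^2D\eps}\le\frac{3m}{\sqrt n}=o(m).
\]
By Markov's inequality, $X\ge\alpha m$ with probability $1-o(1)$. The distinguisher has advantage $1-o(1)$, which contradicts Assumption~\ref{asm}.
\end{proof}

\end{document}
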